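# The Price of Consistency in Estimating SHAP Values

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP values are recommended because they are *consistent*: a feature does not lose credit when a change of model preserves or raises all of its marginal contributions. In practice they are estimated, and the most sample-efficient estimators are not consistent. We determine the cost of repairing this. Consider mean-square bounded models with a large number $M$ of features, and a Euclidean error $\varepsilon$ between $2^{-M/10}$ and a small constant. Allow an estimator to violate consistency with probability $\delta$, for each feature and each pair of models explained with the same random seed. Then
$$\Theta\big(M\varepsilon^{-2}\min\{M,\delta^{-2}\}\big)$$
model evaluations are necessary and sufficient. The lower bound covers adaptive, nonlinear and biased estimators, and assumes no other axiom. For binary-valued models the same rate holds for non-adaptive estimators, and it holds up to a logarithm for adaptive ones. We also show that the savings are confined to guarantees about one feature at a time. A non-adaptive estimator that keeps the whole explanation consistent with probability above $1/2$, on each pair of mean-square bounded models, needs $M^2/\varepsilon^2$ evaluations up to a logarithm.

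## 1 Introduction

Explanations are often compared. A model is revised, it is explained again, and a drop in a feature's attribution is read as a change in the way the model uses that feature. The consistency axiom of Young [2] justifies this reading, and it is central to Lundberg and Lee's case for SHAP values [1]. Their paper also introduces Kernel SHAP, a regression that estimates all attributions jointly and needed fewer model evaluations in their experiments than sampling marginal contributions. Later work supports joint estimation with error bounds [7–11].

These two contributions pull in different directions. A sampled regression is not consistent, while permutation sampling is consistent on every run. One might hope to obtain both advantages through adaptive sampling or nonlinear post-processing, particularly if occasional violations are tolerated. We give three results, under the restrictions on $M$ and $\varepsilon$ stated above and for mean-square bounded models:

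1. We give a locally accurate estimator that violates consistency with probability at most $\delta\ge 2/M$, per feature and pair of models, using $O(M/(\varepsilon\delta)^2)$ evaluations (Section 4).

2. We prove that for every $\delta$, either this estimator or permutation sampling is optimal up to a constant factor (Sections 3 and 5.1). In particular, every estimator with error $\varepsilon$ and $q\ll M^2/\varepsilon^2$ evaluations has violations of expected size $\Omega(q^{-1/2})$. This is the order of the entire per-feature error of plain joint estimation.

3. We show that a non-adaptive estimator that saves more than a logarithmic factor over permutation sampling violates consistency with probability at least $1/2$ on some fixed pair of models (Section 5.2).

The lower bounds are the main contribution. Proofs are in the Supplementary Material below.

## 2 Seeded Estimation Methods

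Fix a prediction to be explained, and let $N=\{1,\dots,M\}$ index the simplified inputs that are present. A model induces a *game* $v:2^N\to\mathbb R$, where $v(S)$ is the output when only the features in $S$ are retained. Every game arises from a model on $\{0,1\}^M$ explained at the all-ones input with reference zero. For $i\notin S$, write $\Delta_iv(S)=v(S\cup\{i\})-v(S)$. The SHAP values are
$$\phi_i(v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(M-|S|-1)!}{M!}\,\Delta_iv(S).\tag{1}$$

**Definition 1.** An **estimator with budget** $q\ge1$ draws a seed $\omega$, evaluates $v$ on at most $q$ sets, and returns $\hat\phi(v)\in\mathbb R^M$. Each choice of set, and the output, may be any measurable function of the seed and the values seen so far. The estimator is **non-adaptive** if the sets depend only on the seed.

An absolute error requires a scale. A *stratum* consists of all sets of one size that contain a given feature, or all sets of one size that omit it. Let $\mathcal V$ be the class of *mean-square bounded* games, in which $v^2$ has mean at most $1$ on every nonempty stratum. It contains all games with $|v|\le1$, and hence the class $\mathcal B$ of games with values $\pm1$.

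### 2.1 Permutation Sampling

Permutation sampling [3, 4] averages marginal contributions along $n$ random orderings, at a cost of at most $n(M+1)$ evaluations. It is unbiased. On $\mathcal V$ each sampled contribution has second moment at most $4$, so
$$\mathbb E\|\hat\phi-\phi\|^2\le 4M/n.\tag{2}$$

With the seed fixed, it is a random-order value [5]. It is therefore consistent, and it is *locally accurate*: its outputs sum to $v(N)-v(\varnothing)$. This does not contradict Young's uniqueness theorem, which also assumes symmetry. Conversely, Khmelnitskaya [6] shows that exact consistency, local accuracy and the null-player property on all games force a random-order value. That characterization does not cover estimators that sometimes violate the axioms.

### 2.2 Kernel SHAP and Joint Estimation

Kernel SHAP [1], its unbiased variant [7], Leverage SHAP [8] and SVARM [10] use each evaluation for many features. We will need one member of this family, whose sampling distribution appears in [9, 11]. Put $p_s=s/M$ and $\sigma_s^2=p_s(1-p_s)$. Grouping (1) by set size gives
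$$\phi(v)=\frac{v(N)-v(\varnothing)}M\,\mathbf 1+\sum_{s=1}^{M-1}\frac{\mathbb E_{|S|=s}\big[v(S)(\mathbf 1_S-p_s\mathbf 1)\big]}{M\sigma_s^2}.\tag{3}$$

Let $H=\sum_{s=1}^{M-1}(M\sigma_s)^{-1}$. By convexity, $H\le\int_0^M(x(M-x))^{-1/2}dx=\pi$. Draw $s$ with probability $(HM\sigma_s)^{-1}$, draw a uniform $S$ of that size, and form the vector
$$Hv(S)(\mathbf 1_S-p_s\mathbf 1)/\sigma_s.$$
Its mean is the sum in (3), and its entries add to zero. On $\mathcal V$, each entry has second moment at most $H^2((1-p_s)+p_s)=H^2$ given $s$.

Averaging $n$ such vectors and adding the first term of (3) gives an unbiased, locally accurate estimator $\tilde\phi$ with budget $n+2$ and
$$\mathbb E(\tilde\phi_i-\phi_i)^2\le\pi^2/n\qquad\text{for all } i.\tag{4}$$
At equal budgets, this improves on (2) by a factor of order $M$.

### 2.3 Approximate Axioms and Replicability

Zhou et al. [12] derive approximate fairness guarantees for the players of one game from the error of an estimator. Uribarri and Matakos [13] prove evaluation lower bounds for exact SHAP values of games with bounded interaction order. We know of no published lower bound that relates the budget to the frequency or size of consistency violations.

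The closest idea is *replicability* [14, 15], which asks an algorithm to return the same answer on two independent samples when its seed is shared. Impagliazzo et al. [14] show that estimating a coin's bias replicably, except with probability $\delta$, costs a factor of order $\delta^{-2}$. We borrow their use of shared random rounding. Their lower bound does not apply here, because our estimators choose their queries and can obtain identical data from two models by evaluating marginal contributions.

## 3 Two Properties Determine the Cost of Estimation

Let $\mathcal C$ be a class of games. The first property asks that the estimate be close to the SHAP values.

**Property 1 ($\varepsilon$-precision).** For every $v\in\mathcal C$,
$$\Pr_\omega\big[\|\hat\phi(v)-\phi(v)\|_2\le\varepsilon\big]\ge 9/10.$$

The second is Lundberg and Lee's consistency property with a failure probability. The two runs share a seed, and the games are fixed before the seed is drawn.

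**Property 2 ($\delta$-consistency).** For every $i$ and all $v,v'\in\mathcal C$ with $\Delta_iv'\ge\Delta_iv$ pointwise,
$$\Pr_\omega\big[\hat\phi_i(v')<\hat\phi_i(v)\big]\le\delta.$$

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which we have not optimized. We work in the range
$$M\ge C,\qquad 2^{-M/10}\le\varepsilon\le c.\tag{5}$$
Some lower limit on $\varepsilon$ is needed, because $2^M$ evaluations give the exact answer.

**Theorem 1.** *Assume (5), let $0\le\delta\le1$, and put*
$$q^*=\frac M{\varepsilon^2}\min\Big\{M,\frac1{\delta^2}\Big\}.$$
*There is an $\varepsilon$-precise, $\delta$-consistent estimator on $\mathcal V$ with budget $O(q^*)$. It is non-adaptive, unbiased, and locally accurate on every run. Conversely, an $\varepsilon$-precise, $\delta$-consistent estimator needs budget*

*(a) $\Omega(q^*)$ on $\mathcal V$, even if it is adaptive;*

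*(b) $\Omega(q^*)$ on $\mathcal B$, if it is non-adaptive;*

*(c) $\Omega\big(M\varepsilon^{-2}\min\{M/\log(M/\varepsilon),\,\delta^{-2}\}\big)$ on $\mathcal B$, even if it is adaptive.*

Parts (b) and (c) extend to every larger class, such as the games with $|v|\le1$. Part (c) is tight whenever $\delta^2\ge\log(M/\varepsilon)/M$.

A violation could be frequent but numerically negligible. To measure this, define the *violation size* of an estimator as the supremum of $\mathbb E(\hat\phi_i(v)-\hat\phi_i(v'))_+$ over the triples $i,v,v'$ in Property 2.

**Corollary 1.** *Assume (5), and consider $\varepsilon$-precise estimators on $\mathcal V$ with budget $q$. If $CM/\varepsilon^2\le q\le cM^2/\varepsilon^2$, the smallest achievable $\delta$ is $\Theta\big(\sqrt{M/(q\varepsilon^2)}\big)$, and the smallest achievable violation size is $\Theta(q^{-1/2})$. If $q\ge CM^2/\varepsilon^2$, both are zero.*

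The best violation probability thus falls slowly until it reaches order $M^{-1/2}$. A further constant factor in the budget removes violations altogether.

## 4 Rounded SHAP (Joint Estimation + Shared Rounding)

The estimator $\tilde\phi$ can reverse the order of two equal or nearly equal attributions. Rounding turns most of these reversals into ties. It also breaks local accuracy, which we restore through one randomly chosen feature.

1. Compute $\tilde\phi$ from $n$ samples.
2. Put $h=\varepsilon/\sqrt{10M}$. Use the seed to draw independent uniform $U_1,\dots,U_M\in[0,1)$ and a uniform $K\in N$.
3. For $i\ne K$, return $\hat\phi_i=h\lfloor\tilde\phi_i/h+U_i\rfloor$.
4. Return $\hat\phi_K=v(N)-v(\varnothing)-\sum_{i\ne K}\hat\phi_i$.

**Theorem 2 (Rounded SHAP).** *Let $\varepsilon>0$, $2/M\le\delta\le1$ and $n\ge1600M/(\varepsilon\delta)^2$. Rounded SHAP is unbiased and locally accurate, and it is $\varepsilon$-precise and $\delta$-consistent on $\mathcal V$.*

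## 5 Unavoidable Violations

### 5.1 A Single Feature

The lower bounds use only pairs of games in which a feature's marginal contributions are *identical*.

**Theorem 3.** *Assume (5). Consider an $\varepsilon$-precise estimator in setting (a), (b) or (c) of Theorem 1. Put $\Lambda=1$ in (a) and (b), and $\Lambda=\log(M/\varepsilon)$ in (c). If $q\le cM^2/(\Lambda\varepsilon^2)$, there are a feature $i$ and games $v,v'$ in the class with $\Delta_iv=\Delta_iv'$ and*
$$\mathbb E_\omega\min\Big\{\big(\hat\phi_i(v)-\hat\phi_i(v')\big)_+,\ \frac\varepsilon{\sqrt M}\Big\}\ \ge\ \frac c{\sqrt q}.$$

The proof separates two sources of information about feature $i$. Evaluating both $S$ and $S\cup\{i\}$ gives a difference on which the two games agree. Evaluating only one of them gives a value on which the games may disagree. Lemma 2 shows that an adaptive estimator can exploit the second source only in proportion to its probability of disagreement.

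Each feature receives only a share of the first source. Since $q$ sets can contain order $q\log q$ neighboring pairs, a direct count loses a logarithm. We remove the loss by building games from components that ignore some of the features.

In setting (a), the proof uses only games whose minimum Kernel SHAP loss is at most $1$. The lower bound therefore also holds under that normalization, where regression is $\varepsilon$-precise with $O(M\log M+M/\varepsilon^2)$ evaluations [8, 9].

### 5.2 The Whole Explanation

For constant $\delta$, Rounded SHAP costs only a constant factor more than joint estimation. Its guarantee concerns one feature at a time, however, and a user may inspect all of them.

**Theorem 4.** *Assume (5). Suppose a non-adaptive estimator is $\varepsilon$-precise on $\mathcal V$ with budget $q\le cM^2/(\varepsilon^2\log(M/\varepsilon))$. Then there are $v,v'\in\mathcal V$ such that, with probability at least $1/2$ over the seed, some feature $i$ has $\Delta_iv=\Delta_iv'$ and $\hat\phi_i(v)\ne\hat\phi_i(v')$.*

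This covers any thresholding, lasso or joint rounding of a Kernel SHAP sample. Permutation sampling shows that the budget is tight up to the logarithm. An analogous factor of the dimension arises in replicable mean estimation [15].

## 6 Conclusion

On mean-square bounded models, joint estimation saves a factor of order $M$ over permutation sampling. Requiring consistency with failure probability $\delta$ gives back a factor of order $\min\{M,\delta^{-2}\}$, however the estimator is designed. We have not determined whether the logarithms in Theorem 1(c) and Theorem 4 are necessary, or whether Theorem 4 extends to adaptive estimators.

# Supplementary Material

## A Proofs of Theorems 1 and 2 and Corollary 1

**Theorem 2.** Local accuracy holds by construction. Given $\tilde\phi$ and $K$, the errors $\hat\phi_i-\tilde\phi_i$ for $i\ne K$ are independent and centered, with variance at most $h^2/4$. The error at $K$ is minus their sum. Thus $\hat\phi$ is unbiased, and (4) gives
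$$\mathbb E\|\hat\phi-\phi\|^2\le\pi^2M/n+Mh^2/2\le\varepsilon^2/10.$$
Markov's inequality gives Property 1.

If $\Delta_iv'\ge\Delta_iv$, then $\phi_i(v')\ge\phi_i(v)$, so (4) implies
$$\mathbb E\big(\tilde\phi_i(v)-\tilde\phi_i(v')\big)_+\le2\pi/\sqrt n.\tag{6}$$
For real $x,x'$ we have $\Pr[\lfloor x'+U_i\rfloor<\lfloor x+U_i\rfloor]\le(x-x')_+$. Allowing for $K=i$, the violation probability is at most $1/M+2\pi/(h\sqrt n)\le\delta$. ∎

**Theorem 1 and Corollary 1, given Theorem 3.** For the upper bound in Theorem 1, use Theorem 2 when $\delta\ge M^{-1/2}$. Otherwise use $\lceil40M/\varepsilon^2\rceil$ permutations, which are $\varepsilon$-precise by (2).

For the lower bounds, either $q>cM^2/(\Lambda\varepsilon^2)$, or Theorem 3 gives $\delta\varepsilon/\sqrt M\ge c/\sqrt q$.

The same bounds, solved for $\delta$, give the claims about probability in the corollary. The violation size is at least $c/\sqrt q$ by Theorem 3, and $\tilde\phi$ attains this order by (4) and (6). ∎

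## B Two Lemmas

For $Q\subseteq2^N$ and $J\subseteq N$, put $Q_J=\{S\cap J:S\in Q\}$. Let $e_i(Q,J)$ count the sets $y\in Q_J$ with $i\in y$ and $y\setminus\{i\}\in Q_J$, and let $e(Q,J)=\sum_ie_i(Q,J)$. The edge-isoperimetric inequality for the cube [16] states that
$$e(Q,N)\le\tfrac12|Q|\log_2|Q|.\tag{7}$$
A random projection removes the logarithm. The argument is in the spirit of Haussler's packing bound [17].

**Lemma 1.** *Draw $k$ uniformly from $\{\lceil M/2\rceil,\dots,M\}$, and then a uniform $J$ of size $k$. For every $Q$, $\mathbb E\,e(Q,J)\le2|Q|$.*

*Proof.* For $i\in J$ we have $e_i(Q,J)=|Q_J|-|Q_{J\setminus\{i\}}|$. Let $a_k$ be the mean of $|Q_J|$ over sets of size $k$. The mean of $e(Q,J)$ over these sets is $k(a_k-a_{k-1})\le M(a_k-a_{k-1})$. The sum over $k$ telescopes to at most $M|Q|$, and there are at least $M/2$ values of $k$. ∎

The second lemma concerns finitely many independent signs $X_a\in\{\pm1\}$ with means in $[-\frac12,\frac12]$. Some indices are grouped into disjoint pairs $e=(e^+,e^-)$ with weights $w_e$. The mean of $X_{e^+}$ is a continuous, piecewise linear function of a parameter $t$, with slope at most $\sqrt{w_e}$ in absolute value. No other mean depends on $t$.

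A deterministic procedure reads signs adaptively and outputs a bit $B(X)$. It *touches* a pair if it reads at least one member, and *completes* the pair if it reads both.

Let $D$ consist of all unpaired signs and all differences $d_e=(X_{e^+}-X_{e^-})/2$. Draw $D$, and then draw $X^1,X^2,X^3$ independently from the law of $X$ given $D$. Let $F$ be the majority of $B(X^1),B(X^2),B(X^3)$.

**Lemma 2.** *Suppose the touched pairs always have total weight at most $q$. Let $W(t)$ be the expected total weight of completed pairs, and let $\gamma(t)=\Pr_t[B(X^1)\ne B(X^2)]$. Then $\mathbb E_tF$ is continuous and piecewise smooth, and away from the breakpoints*
$$\Big|\frac d{dt}\mathbb E_tF\Big|\le C\Big(\sqrt{W(t)}+\gamma(t)\sqrt q\Big).$$

The usual martingale bound for decision trees, as in [18], would give $C\sqrt q$. The lemma improves this whenever the output is nearly determined by $D$.

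*Proof.* **The score.** Let $\mu_e$ be the law of $d_e$ on $\{-1,0,1\}$. If $d_e\ne0$, both members of $e$ are determined. If $d_e=0$, they have a common value $b_e^k$ in copy $k$, with conditional law $\rho_e$.

The bound on the means gives $\mu_e\ge1/16$ and $\rho_e\ge1/10$. The derivatives $\mu_e'$ and $\rho_e'$ in $t$ are $O(\sqrt{w_e})$, and each sums to zero. Differentiating the finite sum that defines $\mathbb E_tF$ gives
$$\frac d{dt}\mathbb E_tF=\mathbb E\Big[F\sum_e\Big(\frac{\mu_e'(d_e)}{\mu_e(d_e)}+\mathbf 1[d_e=0]\sum_{k=1}^3\frac{\rho_e'(b_e^k)}{\rho_e(b_e^k)}\Big)\Big].\tag{8}$$

Run the procedure on the three copies in succession, and call the combined list of readings the *history*. If run $k$ does not touch $e$ and $d_e=0$, then $b_e^k$ still has law $\rho_e$ given $D$ and the final history. We may therefore omit these terms from (8).

**Votes.** When a run first touches $e$, it records a *vote*. The vote is $X_{e^+}$ if it reads $e^+$, and $-X_{e^-}$ if it reads $e^-$. If $d_e=j\in\{\pm1\}$, every vote equals $j$.

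For $j=\pm1$, start with $L_e^j=1$, and at each vote multiply it by
$$\frac{\mathbf 1[\text{vote}=j]}{\Pr[\text{vote}=j\mid d_e=0]}.$$
The denominator is $\rho_e(j)$ or $\rho_e(-j)$, according to the member being read. Stop updating once any run has completed $e$. Always $0\le L_e^j\le10^3$.

Different pairs are independent, and each choice of reading is a function of the history. So at any time before $e$ is first completed, Bayes' rule gives
$$\Pr[d_e=j\mid\text{history}]=\frac{\mu_e(j)L_e^j}{\mu_e(0)}\,\Pr[d_e=0\mid\text{history}],\qquad j=\pm1.\tag{9}$$

**Splitting the score.** Define
$$R_e=\begin{cases}\mu_e'(d_e)/\mu_e(d_e),&d_e\ne0,\\[2pt]-\sum_{j=\pm1}\mu_e'(j)L_e^j/\mu_e(0),&d_e=0,\end{cases}$$
$$Z_e=\mathbf 1[d_e=0]\Big(\sum_{j=\pm1}\frac{\mu_e'(j)(L_e^j-1)}{\mu_e(0)}+\sum_{k\text{ touching }e}\frac{\rho_e'(b_e^k)}{\rho_e(b_e^k)}\Big).$$
Since $\mu_e'(0)=-\mu_e'(1)-\mu_e'(-1)$, the right side of (8) equals $\mathbb E[F\sum_e(R_e+Z_e)]$, with all quantities taken at the end of the third run.

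**The terms $R_e$.** By (9), $R_e$ has mean zero given the history at any time before $e$ is completed. As $F$ is determined by the final history, pairs that are never completed contribute nothing.

Whether the next reading first completes $e$ is known from the history. That reading leaves $L_e^{\pm1}$ unchanged and reveals $d_e$, and hence $R_e$. The sum of $R_e$ over completed pairs is therefore a martingale, with increments $O(\sqrt{w_e})$. Each copy has the law of $X$, so the second moment of this sum is at most $CW(t)$. Thus
$$\Big|\mathbb E\Big[F\sum_eR_e\Big]\Big|\le C\sqrt{W(t)}.$$

**The terms $Z_e$.** Now condition on $D$. The sum $Z=\sum_eZ_e$ starts at zero and changes only when a run $k$ first touches a pair with $d_e=0$. At that moment $b_e^k$ is a fresh draw from $\rho_e$. The multipliers of $L_e^{\pm1}$ have mean one, and $\rho_e'/\rho_e$ has mean zero. So the increment is centered and is $O(\sqrt{w_e})$. Hence $\mathbb E[Z\mid D]=0$ and $\mathbb E[Z^2\mid D]\le Cq$.

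Put $\psi=\Pr[B(X)=1\mid D]$. Then $\Pr[F=1\mid D]=\psi^2(3-2\psi)$, and
$$\operatorname{Var}(F\mid D)=\psi^2(1-\psi)^2(3-2\psi)(1+2\psi)\le\big(2\psi(1-\psi)\big)^2.$$
Conditional Cauchy–Schwarz gives
$$|\mathbb E[FZ]|\le C\sqrt q\;\mathbb E[2\psi(1-\psi)]=C\gamma(t)\sqrt q.\qquad∎$$

## C Proof of Theorem 3

Put $\eta=\varepsilon/\sqrt M$, $\tau=5000\eta$ and $r=\lfloor M/8\rfloor$. For $|J|\ge M/2$, call $y\subseteq J$ *central* if $r\le|y|\le|J|-r$. We use the following bounds, which hold under (5):
$$\binom{|J|}{|y|}\ge4^r\ \text{ for central }y,\qquad r\ge M/9,\qquad M^24^{-r}\le\varepsilon^2/100.\tag{10}$$

### C.1 The Hard Games

We choose a probability distribution $(w_J)$ on sets of size at least $M/2$, constants $a$ and $x_0$, and a set $A$ of features.

- In setting (a), $w$ is the distribution of Lemma 1, $a=1/9$, $x_0=0$ and $A=N$.
- In setting (b), the evaluated family $Q$ depends only on $\omega$. Lemma 1 provides one $J$ with $\mathbb E_\omega e(Q,J)\le2q$. Let $w$ be the point mass at this $J$, with $a=x_0=1$ and $A=J$.
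- In setting (c), $w$ is the point mass at $N$, with $a=x_0=1$ and $A=N$.

Draw $\theta$ uniformly from $[-\tau,\tau]^M$. Given $\theta$, draw independent signs $X_{J,y}$ for all $J$ with $w_J>0$ and all central $y\subseteq J$, with means
$$m_{J,y}=\sqrt{w_J}\;\mathbf 1[|y|>r]\;\operatorname{clip}\Big(\sum_{j\in y}\theta_j\Big).$$
Here clip is the projection onto $[-\frac12,\frac12]$. For noncentral $y$, let $X_{J,y}$ be the constant $x_0$. Define
$$v(S)=a\sum_J\sqrt{w_J}\,X_{J,S\cap J}.$$

We write $G(S)=\sum_J\sqrt{w_J}(X_{J,S\cap J}-m_{J,S\cap J})$ for the noise, where the sum is over those $J$ for which $S\cap J$ is central.

### C.2 The Games Belong to the Class

We claim that for every $\theta$, the game lies in the required class with probability at least $1-1/M$. In (b) and (c) it always lies in $\mathcal B$.

In (a), $v$ vanishes unless $r\le|S|\le M-r$, and $|v|\le a(|G|+\frac12)$. For each size $s$, let $T_s$ be the mean of $G(S)^2$ over $|S|=s$. Then $\mathbb ET_s\le1$.

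For two sets $S,S'$, let $G_0$ be the sum of the terms common to $G(S)$ and $G(S')$. Let $\kappa\le1$ be the total weight $w_J$ of these terms. The variables $G_0$, $G(S)-G_0$ and $G(S')-G_0$ are independent and centered, so
$$\operatorname{Cov}\big(G(S)^2,G(S')^2\big)=\operatorname{Var}(G_0^2)\le\mathbb EG_0^4\le16\kappa^2\le16\kappa.$$

By symmetry and (10), a uniform set of size $s$ meets $J$ in a given central $y$ with probability at most $4^{-r}$. Averaging over $S,S'$ therefore gives $\operatorname{Var}T_s\le16\cdot4^{-r}$. By Chebyshev's inequality, all $T_s$ are at most $2$ except with probability $16M4^{-r}\le1/M$.

In that case $v^2$ has mean at most $4a^2$ on each size. For $r\le s\le M-r$, each stratum contains at least a ninth of the sets of size $s$. Since $36a^2\le1$, we get $v\in\mathcal V$.

The Kernel SHAP loss gives size $s$ the total weight $(M-1)/(s(M-s))$. The zero explanation matches $v$ at $\varnothing$ and $N$, and its loss is at most $4a^2\cdot2M/r\le1$. This justifies the remark at the end of Section 5.1.

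### C.3 The SHAP Values Track $\theta$

Put $\beta_J=1-2r/|J|\ge\frac12$ and $\alpha_i=a\sum_{J\ni i}w_J\beta_J$. In all three settings, $|A|\ge M/2$ and $\alpha_i\ge1/36$ for $i\in A$. We claim that
$$\mathbb E\big\|\phi(v)-(\alpha_i\theta_i)_{i\in N}\big\|\le3\varepsilon.\tag{11}$$
We split $v$ into four parts.

*Noncentral terms.* The indicator that $S\cap J$ is noncentral ignores features outside $J$, is symmetric on $J$, and has equal values at $\varnothing$ and $N$. Its SHAP values vanish.

*Unclipped means.* This part is $a\sum_Jw_J\sum_{j\in J}\theta_ju_{J,j}$, where
$$u_{J,j}(S)=\mathbf 1\big[j\in S,\ r<|S\cap J|\le|J|-r\big].$$
In a random ordering, the number of predecessors of $j$ within $J$ is uniform, so $\phi_j(u_{J,j})=\beta_J$. By symmetry and local accuracy, each other member of $J$ receives $-\beta_J/(|J|-1)$.

Feature $i$ thus receives $\alpha_i\theta_i$ plus a combination of the other $\theta_j$ with coefficients of size at most $4/M$. The expected squared norm of these extra terms is at most $16\tau^2/3$, which is at most $\varepsilon^2$ for large $M$.

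*Clipping correction.* Call this part $g$. We have $|\operatorname{clip}(x)-x|\le x^2$ and $\mathbb E(\sum_{j\in y}\theta_j)^4\le(M\tau^2)^2$. Jensen's inequality gives $\mathbb E\,g(S)^2\le(M\tau^2)^2$ for every $S$. Also $g(\varnothing)=g(N)=0$.

On sets of size $s$, the covariance matrix of $\mathbf 1_S$ has operator norm $\sigma_s^2M/(M-1)\le2\sigma_s^2$. So (3) and Cauchy–Schwarz give
$$\|\phi(g)\|\le\sqrt2\sum_{s=1}^{M-1}\frac{\big(\mathbb E_{|S|=s}\,g(S)^2\big)^{1/2}}{M\sigma_s}.$$
The expectation is at most $\sqrt2\pi M\tau^2=O(\varepsilon^2)$, which is at most $\varepsilon$ by (5).

*Noise.* For central $y$, each SHAP value of the game $\mathbf 1[S\cap J=y]$ has size at most $\binom{|J|}{|y|}^{-1}$. Independence and (10) give $\mathbb E\|\phi(aG)\|^2\le M^24^{-r}\le\varepsilon^2$.

Adding the three nonzero errors proves (11).

### C.4 Precision Forces Correlation with $\theta$

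For feature $i$, pair $e^+=(J,y)$ with $e^-=(J,y\setminus\{i\})$ whenever $i\in y$ and both sets are central. Give this pair weight $w_J$.

The parameter $\theta_i$ affects only the means of the members $e^+$, with slopes at most $\sqrt{w_J}$. Moreover, $\Delta_iv$ is a function of the corresponding $D$. The three copies in Lemma 2 therefore give games $v^1,v^2,v^3$ with the same marginal contributions for $i$. These games are independent of the seed.

Draw an independent threshold $T$ uniformly from $[0,\eta]$. Let $B_i=\mathbf 1[\hat\phi_i(v)>T]$, and let $F_i$ be the majority of this bit over the three copies, all run with the same $\omega$ and $T$.

Call a bit *wrong* if it differs from $\mathbf 1[\theta_i>0]$. A wrong majority requires two wrong bits out of three, so
$$\mathbb E[\theta_iF_i]=\frac\tau4-\mathbb E\big[|\theta_i|\,\mathbf 1[F_i\text{ wrong}]\big]\ge\frac\tau4-\frac32\,\mathbb E\big[|\theta_i|\,\mathbf 1[B_i\text{ wrong}]\big].$$

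Given any $\theta$, the event $\|\hat\phi-\phi\|>\varepsilon$ has probability at most $1/10+1/M\le1/8$. It contributes at most $\tau/16$ to the last expectation.

A wrong $B_i$ also implies $\alpha_i|\theta_i|\le|\hat\phi_i-\alpha_i\theta_i|+\eta$. By (11) and Cauchy–Schwarz, the event $\|\hat\phi-\phi\|\le\varepsilon$ therefore contributes, on average over $i\in A$, at most
$$36\big(4\varepsilon/\sqrt{|A|}+\eta\big)\le252\,\eta\le\tau/16.$$
Hence
$$\frac1{|A|}\sum_{i\in A}\mathbb E[\theta_iF_i]\ge\frac\tau{16}.\tag{12}$$

### C.5 Correlation Forces Disagreement

Fix $\omega$, $T$ and the other coordinates of $\theta$, and put $t=\theta_i$. Simulate an evaluation at $S$ by reading all signs $X_{J,S\cap J}$ that have not been read yet.

Each evaluation touches pairs of total weight at most $1$. If $Q$ is the evaluated family, the completed pairs have weight at most $\sum_Jw_Je_i(Q,J)$. Lemma 2 applies.

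Let $\overline W$ and $\bar\gamma$ be the quantities in that lemma, averaged over $\omega$, $T$, $\theta$ and $i\in A$. As in the van Trees inequality [19], we integrate by parts. For $t$ uniform on $[-\tau,\tau]$ and absolutely continuous $\Gamma$,
$$\mathbb E[t\,\Gamma(t)]=\tfrac12\,\mathbb E[(\tau^2-t^2)\Gamma'(t)].$$
Combining this with (12), Lemma 2 and Jensen's inequality gives an absolute constant $c_1>0$ such that
$$\frac{c_1}\eta\le\sqrt{\overline W}+\bar\gamma\sqrt q.\tag{13}$$

The law of $Q$ does not depend on $i$, so
$$\overline W\le\frac2M\,\mathbb E\sum_Jw_J\,e(Q,J).$$
In (a), this is at most $4q/M$, because Lemma 1 holds for every $Q$, however it was chosen. In (b), the same bound follows from the choice of $J$. In (c), (7) gives the bound $q\log_2q/M$.

If $q\le cM^2/(\Lambda\varepsilon^2)$ with $c$ small enough, then $\sqrt{\overline W}\le c_1/(2\eta)$ in every case. By (13), some feature $i$ has
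$$\Pr\big[B_i(v^1)\ne B_i(v^2)\big]\ge\frac{c_1}{2\eta\sqrt q}.$$

Since $\eta\sqrt q\le\sqrt{cM}$, the right side is at least $4/M$. By Section C.2, discarding pairs with a game outside the class loses at most half of this bound. The games $v^1,v^2$ are exchangeable and independent of $(\omega,T)$. So some fixed $v,v'$ in the class have $\Delta_iv=\Delta_iv'$ and
$$\Pr_{\omega,T}\big[\hat\phi_i(v')\le T<\hat\phi_i(v)\big]\ge\frac{c_1}{8\eta\sqrt q}.$$
The left side is at most $\eta^{-1}\,\mathbb E_\omega\min\{(\hat\phi_i(v)-\hat\phi_i(v'))_+,\eta\}$. ∎

## D Proof of Theorem 4

Keep $\tau$ and $r$ from Section C, and suppose the conclusion fails.

**The games.** Draw a uniform $I\subseteq N$ of size $k=\lfloor M/2\rfloor$, and put $J=N\setminus I$. Draw independent $\theta_i\sim\mathcal N(0,\tau^2)$ for $i\in I$. Draw independent standard normals $\xi_S$ for $S\subseteq N$ and $\zeta_y,\zeta_y'$ for $y\subseteq J$. With $a=1/13$, define
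$$v(S)=a\,\mathbf 1[S\cap J\text{ central}]\Big(\sum_{i\in S\cap I}\theta_i+\xi_S+\zeta_{S\cap J}\Big),$$
and define $v'$ with $\zeta'$ in place of $\zeta$. Then $\Delta_iv=\Delta_iv'$ for all $i\in I$.

Fix a set size, and multiply each term in the parentheses by the indicator. The mean square of each noise term has expectation at most $1$ and variance at most $2\cdot4^{-r}$, by (10). The mean square of the linear term is at most $(\sum_i\theta_i)^2+\|\theta\|^2$ for all sizes at once, and this has expectation $O(\varepsilon^2)$.

With probability at least $0.99$, all these mean squares are at most $2$. The means of $v^2$ and $v'^2$ on every stratum are then at most $9\cdot18a^2\le1$, so both games lie in $\mathcal V$. By our supposition, the event $E=\{\hat\phi_I(v)=\hat\phi_I(v')\}$ has probability at least $0.49$.

For $i\in I$, the linear term contributes $\alpha\theta_i$ to $\phi_i(v)$, where
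$$\alpha=a\,\frac{|J|-2r+1}{|J|+1}\ge\frac1{26}.$$
The term $\zeta$ contributes nothing. As in Section C.3, the contribution of $\xi$ has expected squared norm at most $M^24^{-r}\le\varepsilon^2/100$. So the event
$$E_{\rm bad}=\{\|\hat\phi_I(v)-\alpha\theta\|>2\varepsilon\}$$
has probability at most $0.1+0.01+0.01=0.12$.

**An independent Gaussian vector.** Condition on $I$ and $\omega$, which fixes the evaluated sets. Keep those with $S\cap J$ central. Group them into cells according to $S\cap J$, and choose one representative in each cell.

Let $U$ have the rows $\mathbf 1_{S\cap I}$, let $R$ have the rows of the representatives, and let $P$ be the incidence matrix of sets and cells. Apart from the factor $a$, the two runs observe
$$Y=U\theta+\xi+P\zeta,\qquad Y'=U\theta+\xi+P\zeta',$$
where the noise vectors are restricted to these sets and cells. The centered Gaussian vector
$$\theta/\tau^2-(U-PR)^\top\xi-R^\top\zeta-R^\top\zeta'\tag{14}$$
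has covariance $U-(U-PR)-PR=0$ with both $Y$ and $Y'$. It is therefore independent of $(Y,Y')$.

Since $\operatorname{tr}(R^\top R)\le qk$, the $n=\lfloor k/2\rfloor$ smallest eigenvalues of $R^\top R$ are at most $2q$. Let $\Pi$ project onto the span of corresponding eigenvectors. Let $u$ be the unit vector along $\Pi\hat\phi_I(v)$, or zero if that vector vanishes. Define $u'$ in the same way from $v'$.

Then $u$ is independent of $\zeta'$, $u'$ is independent of $\zeta$, and $u=u'$ on $E$. Also $\|Ru\|$ and $\|Ru'\|$ are at most $\sqrt{2q}$. Take the inner product of (14) with $\mathbf 1_Eu$, which is a function of $(Y,Y')$. Applying Cauchy–Schwarz and removing the conditioning gives
$$\tau^{-2}\,\mathbb E\big[\mathbf 1_E\langle u,\theta\rangle\big]\le2\sqrt{2q}+\big(\mathbb E\|U-PR\|_F^2\big)^{1/2}.\tag{15}$$

**The right side of (15).** The squared Frobenius norm is the sum of the Hamming distances from the sets to their representatives. Two sets at distance $\ell$ share a cell with probability at most $2^{-\ell}$ over $I$. Hence
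$$\mathbb E\|U-PR\|_F^2\le q\sum_{\ell\ge1}\min\{1,q2^{-\ell}\}\le q(\log_2q+2).$$

**The left side of (15).** Outside $E_{\rm bad}$ we have $\langle u,\theta\rangle\ge\|\Pi\theta\|-4\varepsilon/\alpha$, and always $\langle u,\theta\rangle\ge-\|\Pi\theta\|$. Therefore
$$\mathbf 1_E\langle u,\theta\rangle\ge\|\Pi\theta\|\,(\mathbf 1_E-2\cdot\mathbf 1_{E_{\rm bad}})-104\varepsilon.$$
The variable $\|\Pi\theta\|^2/\tau^2$ is chi-squared with $n$ degrees of freedom, so $\mathbb E\big|\|\Pi\theta\|-\tau\sqrt n\big|\le\sqrt2\,\tau$. For large $M$ we have $n\ge M/5$, and
$$\mathbb E\big[\mathbf 1_E\langle u,\theta\rangle\big]\ge\tfrac14\tau\sqrt n-2\sqrt2\,\tau-104\varepsilon\ge\varepsilon.$$

Inequality (15) now gives $M/\varepsilon\le C\sqrt{q\log(2q)}$. This contradicts $q\le cM^2/(\varepsilon^2\log(M/\varepsilon))$ when $c$ is small enough. ∎
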